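\documentclass[11pt,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,xspace,enumerate}
\spnewtheorem{myclaim}{Claim}{\bfseries}{\itshape}
\newcommand{\CA}{\textnormal{\textsc{C-Cons-Add}}\xspace}
\newcommand{\CD}{\textnormal{\textsc{C-Cons-Del}}\xspace}
\newcommand{\DA}{\textnormal{\textsc{C-Des-Add}}\xspace}
\newcommand{\DD}{\textnormal{\textsc{C-Des-Del}}\xspace}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\Wtwo}{\mathsf{W[2]}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}
\title{On the Inapproximability of Combinatorial Voter Control in Two-Candidate Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial voter control, an agent adds or deletes at most $k$ bundles of voters so that a given candidate wins or loses. For the Plurality rule with two candidates, Kellerhals et al.\ showed that all four variants are $\Wtwo$-hard in $k$ for symmetric bundles and $\Wone$-hard for bundles of size three. We show that, for every $\eps>0$, both statements hold even if the no-instances have no solution with up to $n^{1-\eps}$ bundles, where $n$ is the number of voters. In most cases they have no solution at all.

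We then show that large margins do not help. Consider two candidates with equal support (up to one vote) and symmetric bundles. Suppose that $k$ bundles give the agent a lead of $(1/2-k^{-1+\eps})n$ votes, which is almost the largest lead possible. Unless $\FPT=\Wone$, no polynomial-time algorithm can tell such an instance from one in which $n^{1-\eps}$ bundles cannot change the outcome. For three of the four variants, the same holds with arbitrarily many bundles. The exponent $-1$ is optimal: for a lead of $(1/2-O(1/k))n$, a solution can be found in polynomial time.
\end{abstract}

\section{Introduction}

Bartholdi, Tovey, and Trick~\cite{BTT} asked how difficult it is to decide an election by changing the set of participants. Bulteau et al.~\cite{Bul} proposed a combinatorial version of this question, in which every recruited voter brings along a \emph{bundle} of further voters. Kellerhals, Korenwein, Zschoche, Bredereck, and Chen~\cite{Kel} studied the four variants in which bundles are added or deleted to make a candidate win (\emph{constructive} control) or lose (\emph{destructive} control). Their Theorem~1 shows that, for Plurality with two candidates, each variant is $\Wtwo$-hard in the number $k$ of bundles if the bundles are symmetric, and $\Wone$-hard if they have size at most three.

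These reductions depend on an exact budget and on elections decided by a single vote. They leave open that an agent could succeed efficiently by overspending, or in elections where a comfortable victory is within reach. We rule out both possibilities under standard assumptions, and we determine, up to a factor $k^{\eps}$, how close to a perfect result the promised victory must be for control to become polynomial-time solvable. Table~\ref{tab} compares the results.

\myparagraph{Related Work.}
The closest result is due to Kellerhals et al.~\cite[Section~6]{Kel}: constructive control by adding an unlimited number of bundles is $\mathsf{NP}$-hard. Their proof uses three candidates and non-symmetric bundles of size five, and they ask about the approximability of other variants. Bredereck et al.~\cite{Bre} proved inapproximability results for the related model of combinatorial shift bribery.

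Choosing a union of bundles that separates two kinds of voters resembles agnostic learning of monomials. For that problem, Feldman et al.~\cite{FGKP} proved that it is $\mathsf{NP}$-hard to distinguish error $\eps$ from error $1/2-\eps$, for constant $\eps$. We need the error to be nearly inverse-linear in the solution size. Nearly linear gaps are known for binary constraint satisfaction under the Exponential Time Hypothesis, by Dinur and Manurangsi~\cite{DM}, and for \textsc{Clique} under $\FPT\ne\Wone$~\cite{Sub}. Our proofs use neither these results nor the Exponential Time Hypothesis.

We do borrow several ideas. Low-degree extensions and curves come from probabilistically checkable proofs~\cite{BFLS,ALMSS}, and comparing polynomials on hyperplanes comes from Raz and Safra~\cite{RS}. Counting walks between inconsistent local views is the strategy of Dinur and Manurangsi~\cite{DM}. Our estimate for closed walks adapts an argument of Janzer~\cite{Jan}.

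\myparagraph{Paper Outline.}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:central} states the results and provides the tools for treating the four variants together. Section~\ref{sec:budget} deals with large budgets, Section~\ref{sec:margin} with large margins, and Section~\ref{sec:easy} with tractable cases. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:pre}

We follow the notation of~\cite{Kel} and write $[z]=\{1,\dots,z\}$.

\myparagraph{Elections.}
An election $(C,V)$ has $m=|C|$ candidates and a voter set $V$. A \emph{$c$-voter} is a voter whose favorite is $c$, and $s_c(V')$ counts the $c$-voters in $V'$. Under Plurality, all candidates of maximum score $s_c(V)$ win. In particular, all candidates win if $V=\emptyset$.

\myparagraph{Bundling Functions.}
A bundling function $\kappa\colon X\to 2^X$ gives each voter $x$ a bundle $\kappa(x)\ni x$. We put $\kappa(S)=\bigcup_{x\in S}\kappa(x)$ and $b=\max_x|\kappa(x)|$. The function is \emph{symmetric} if the bundles are the closed neighborhoods of an undirected graph on $X$, called the \emph{bundling graph}.

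\myparagraph{Parameterized Complexity.}
Distinguishing two classes of instances is $\mathsf{W}[i]$-hard if a parameterized reduction from a $\mathsf{W}[i]$-hard problem maps yes-instances to the first class and no-instances to the second. With the solution size $h$ as parameter, \textsc{Dominating Set} is $\Wtwo$-hard, and \textsc{Clique} is $\Wone$-hard even if a partition of the graph into $h$ independent sets is given~\cite{Cyg}. These problems are also $\mathsf{NP}$-hard.

\section{Central Problem}\label{sec:central}

The four variants \CA, \CD, \DA, and \DD have the following form.

\begin{quote}
\textbf{Input:} An election $(C,V)$, a candidate $p$, an integer $k$, and a bundling function $\kappa$ on $X$. Here $X$ is a set of unregistered voters (\textsc{Add}) or $X=V$ (\textsc{Del}).\\
\textbf{Question:} Is there a set $S\subseteq X$ with $|S|\le k$ such that, after adding (resp.\ deleting) $\kappa(S)$, candidate $p$ wins (\textsc{Cons}) or does not win (\textsc{Des})?
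\end{quote}

A set $S$ of any size that reaches the goal is a \emph{solution}. Let $n=|V\cup X|$. An instance is \emph{hopeless} if it has no solution, and \emph{$\eps$-hopeless} if it has no solution of size at most $\max\{k,n^{1-\eps}\}$.

Suppose that $C=\{p,g\}$. The agent's \emph{lead} is $s_p-s_g$ in the constructive variants and $s_g-s_p$ in the destructive variants. The goal is a lead of at least $0$ or at least $1$, respectively. An instance is \emph{balanced} if the numbers of $p$-voters and $g$-voters differ by at most one, both in $V$ and in $V\cup X$. In a balanced instance no lead can exceed $(n+1)/2$.

\myparagraph{Our Contributions.}
Parts~(i) and~(ii) of the following theorem contain the corresponding parts of~\cite[Theorem~1]{Kel}. Part~(iii) is our main technical result.

\begin{theorem}\label{thm:main}
Fix $0<\eps<1$. The following hold for each of the four variants with two candidates.
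\begin{enumerate}[(i)]
\item For symmetric $\kappa$, it is $\Wtwo$-hard with respect to $k$ to distinguish instances in which at most $k$ bundles yield a lead of at least $n^{1-\eps}$ from $\eps$-hopeless instances.
\item For $b\le3$, it is $\Wone$-hard with respect to $k$ to distinguish instances with a solution of size at most $k$ from $\eps$-hopeless instances.
\item For symmetric $\kappa$ and balanced instances, unless $\FPT=\Wone$, no polynomial-time algorithm distinguishes instances in which at most $k$ bundles yield a lead of at least $(1/2-k^{-1+\eps})n$ from $\eps$-hopeless instances.
\end{enumerate}
One can replace ``$\eps$-hopeless'' by ``hopeless'' in (i) and (iii) for all variants except \CD, and in (ii) for both adding variants.
\end{theorem}

The exceptions for \CD are necessary, since deleting all voters is always a solution~\cite{Kel}. The next theorem shows that the exponent in~(iii) is optimal, that the exception for \DD in~(ii) is necessary, and that the restrictions of~(i) and~(ii) cannot be combined (each assuming $\FPT\ne\Wone$).

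\begin{theorem}\label{thm:easy}\leavevmode
\begin{enumerate}[(i)]
\item Let $c\ge1$ be an integer. If at most $k$ bundles yield a lead of at least $(1/2-c/k)n$ in a balanced two-candidate yes-instance of any variant, then a solution of size at most $k$ can be found in $n^{O(c)}$ time.
\item For $b\le3$ and any number of candidates, one can decide in polynomial time whether a \DD instance is hopeless.
\item For symmetric $\kappa$ and any number of candidates, all four variants are fixed-parameter tractable with respect to $k+b$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Hardness of all four variants for two candidates. Yes-instances reach the stated lead with $k$ bundles. No-instances fail with the stated number of bundles; Theorem~\ref{thm:main} says when this number can be unlimited.}\label{tab}
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{\quad}l@{\quad}l@{}}
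\toprule
Bundles & Lead & Fail with & Hardness & Reference\\\midrule
symmetric & $0$ or $1$ & $k$ & $\Wtwo$-hard & \cite{Bul,Kel}\\
 & $n^{1-\eps}$ & $n^{1-\eps}$ & $\Wtwo$-hard & Thm~\ref{thm:main}(i)\\
 & $(\frac12-k^{-1+\eps})n$ & $n^{1-\eps}$ & not in $\mathsf P$ if $\FPT\ne\Wone$ & Thm~\ref{thm:main}(iii)\\\midrule
$b\le3$ & $0$ or $1$ & $k$ & $\Wone$-hard & \cite{Bul,Kel}\\
 & $0$ or $1$ & $n^{1-\eps}$ & $\Wone$-hard & Thm~\ref{thm:main}(ii)\\\bottomrule
\end{tabular}
\end{table}

\myparagraph{Relations between the four variants.}
For two candidates, call a voter of $X$ \emph{helpful} if adding (resp.\ deleting) him increases the lead, and \emph{harmful} otherwise. The \emph{gain} of $S$ is the number of helpful voters minus the number of harmful voters in $\kappa(S)$. The final lead is the initial lead plus the gain.

In our constructions we only specify who is helpful; the variant then determines the votes. In the adding variants, the initial lead can be set freely through the registered voters. In the deleting variants, it is minus the gain of $X$, and we adjust it with the following gadget.

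\begin{lemma}\label{lem:chain}
For every $z\ge1$ there is a bundling function on $2z+1$ helpful and $2z$ harmful voters, called a \emph{$z$-chain}, in which every set of size at most $z$ has gain at most $0$. It can be chosen to be symmetric, or to have $b\le3$.
\end{lemma}
\begin{proof}
Take helpful voters $x_0,\dots,x_{2z}$ and harmful voters $y_1,\dots,y_{2z}$. Omitting voters that do not exist, let $\kappa(x_i)=\{x_i,y_i,y_{i+1}\}$. Let $\kappa(y_i)=\{y_i\}$ to get $b\le3$, or $\kappa(y_i)=\{y_{i-1},y_i,y_{i+1},x_{i-1},x_i\}$ to get symmetry. A bundle containing $x_i$ contains $\kappa(x_i)$. A union of at most $z$ bundles misses some $x_j$. Mapping $x_i$ to $y_{i+1}$ for $i<j$ and to $y_i$ for $i>j$ sends its helpful voters injectively to its harmful voters.
\qed\end{proof}

A \emph{signed set system} $(U,\mathcal S)$ consists of a nonempty set $U$ with equally many \emph{positive} and \emph{negative} elements and a family $\mathcal S$ of subsets of $U$. The gain of a subfamily is the number of positive minus the number of negative elements in its union.

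\begin{lemma}\label{lem:transfer}
Fix $0<\eps<1$ and a variant. From a signed set system $(U,\mathcal S)$ and a unary integer $k$, one can compute in polynomial time an integer $z$ and a balanced instance with symmetric $\kappa$ and budget $k$ such that $n\le z(|U|+7)$, $n^{1-\eps}\le z-1$, $k\le n^\eps$, and the following hold.
\begin{enumerate}[(a)]
\item If at most $k$ sets have gain $\Gamma$, then at most $k$ bundles yield a lead of at least $z\Gamma-1$.
\item If no subfamily has positive gain, then the instance is $\eps$-hopeless for \CD and hopeless for the other variants.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z=(2(|U|+7)+|\mathcal S|+k)^{\lceil1/\eps\rceil}$. Create $z$ helpful voters for each positive element and $z$ harmful voters for each negative element. These \emph{element voters} form one clique of the bundling graph. For each set in $\mathcal S$, create a helpful and a harmful voter, adjacent to each other and to the voters of all elements of the set.

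Every bundle contains both or neither of the two voters of a set, so these voters never affect the gain. If $S$ contains an element voter, then $\kappa(S)$ contains all element voters and the gain is $0$. Otherwise the gain of $S$ is $z$ times that of the corresponding subfamily.

For \CA, register one $g$-voter. For \DA, register one voter for each candidate. For \DD, add nothing. For \CD, add a symmetric $z$-chain. The initial lead is now $-1$ in the constructive and $0$ in the destructive variants, so the solutions are exactly the sets of positive gain. We have $z\le n\le z(|U|+7)$, and hence $k\le n^\eps$ and $n^{1-\eps}\le z/2\le z-1$. Statements (a) and (b) follow, using Lemma~\ref{lem:chain} for \CD.
\qed\end{proof}

\section{Controlling Voters with a Large Budget}\label{sec:budget}

The idea in this section is to charge the agent in votes for every choice. The election then enforces the budget by itself.

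\begin{proof}[of Theorem~\ref{thm:main}(i)]
Let $(G,h)$ be a \textsc{Dominating Set} instance with $N>h$ vertices. For each vertex create $h+1$ positive elements and one negative element. Create also $(h+1)(N-1)$ \emph{common} negative elements, and $N-h-1$ positive elements that lie in no set. Both signs now occur equally often. The set of a vertex $u$ consists of the positive elements of all vertices dominated by $u$, the negative element of $u$, and the common elements.

If a nonempty vertex set $A$ leaves $r$ vertices undominated, then its sets have gain $(h+1)(1-r)-|A|$. This is positive exactly if $r=0$ and $|A|\le h$. Now apply Lemma~\ref{lem:transfer} with $k=h$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(ii)]
Let $(G,h)$ be a \textsc{Clique} instance whose vertices are partitioned into $h\ge3$ independent classes. For each vertex $u$ create a harmful voter $x_u$. For each pair of classes create $h+1$ \emph{blocks}, each consisting of new voters. A block has a helpful voter $y$, a harmful voter $y'$, and, for every edge $e=\{u,v\}$ between the two classes, a helpful voter $y_e$ and a harmful voter $y'_e$. Let
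\[
\kappa(y)=\{y,y'\},\qquad \kappa(y_e)=\{y_e,y'_e,x_u\},\qquad \kappa(y'_e)=\{y'_e,y,x_v\}.
\]
All other bundles are singletons. Put $k=2(h+1)\binom h2$ and $\Gamma=(h+1)\binom h2-h$.

Given an $h$-clique, choose in each block $y_e$ and $y'_e$ for the clique edge $e$. These $k$ voters have gain $\Gamma$.

Conversely, let $S$ have any size, and let $A=\{u\mid x_u\in\kappa(S)\}$. The voter $y_e$ lies only in his own bundle, so each pair $y_e,y'_e$ contributes at most $0$ to the gain. A block therefore contributes at most $1$. If it contributes $1$, then $y\in\kappa(S)$, $y'\notin\kappa(S)$, and every pair contributes $0$. Then some $y'_e$ is in $S$, hence so is $y_e$, and both ends of $e$ lie in $A$. Thus the gain is at most $(h+1)r-|A|$, where $r$ counts the pairs of classes joined by an edge within $A$. A gain of at least $\Gamma$ forces $r=\binom h2$ and $|A|\le h$, so $A$ is an $h$-clique.

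It remains to make the initial lead $-\Gamma$ (constructive) or $1-\Gamma$ (destructive). In the adding variants we use registered voters, and no-instances are hopeless. In the deleting variants the initial lead is currently $|V(G)|$. We add $|V(G)|+\Gamma$ (resp.\ $|V(G)|+\Gamma-1$) disjoint $z$-chains with $b\le3$. Here $z=(5n_0)^{\lceil1/\eps\rceil}$, where $n_0$ is the sum of $k$, the number of chains, and the number of voters outside the chains. Then $z\le n\le5zn_0$, so $\max\{k,n^{1-\eps}\}\le z$ and $k\le n^\eps$. By Lemma~\ref{lem:chain}, no-instances are $\eps$-hopeless.
\qed\end{proof}

Both reductions run in polynomial time, and $k\le n^\eps$ whenever no-instances can have solutions. This answers the approximability question of~\cite{Kel}.

\begin{corollary}
Unless $\mathsf P=\mathsf{NP}$, for no variant and no $\eps>0$ can the minimum solution size be approximated within $n^{1-\eps}$ in polynomial time. This holds for two candidates and symmetric $\kappa$, and also for two candidates and $b\le3$. For \CA, \DA, and \DD with two candidates and symmetric $\kappa$, it is $\mathsf{NP}$-hard to decide whether a solution exists.\footnote{The conclusion of~\cite{Kel} lists \DD as a trivial case. The argument for this in their Section~6 concerns the existence of a solution when only unique winners count. We use their default model, in which tied candidates win.}
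\end{corollary}

\section{Controlling Voters with a Large Margin}\label{sec:margin}

Theorem~\ref{thm:main}(iii) rests on a nearly linear gap for the problem of choosing sets with a small union. Throughout this section, constants in $O(\cdot)$ may depend on the fixed numbers $\ell$ and $K_0$, but not on $G$ or $h$.

\begin{proposition}\label{prop:union}
Fix integers $\ell\ge4$ and $K_0$. Given a \textsc{Clique} instance $(G,h)$, one can compute in time $F(h)\cdot|V(G)|^{O(1)}$, for a computable $F$, an integer $K\ge K_0$ and $k=K^\ell$ families of sets, called \emph{groups}, such that the following hold with $L=2^{2\ell+1}K$.
\begin{enumerate}[(a)]
\item If $G$ has an $h$-clique, then one can choose one set from each group so that the union has at most $L$ elements.
\item Otherwise, for every $s$, any $s$ sets from distinct groups have a union of at least $s/L$ elements.
\end{enumerate}
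\end{proposition}

We first show how the proposition yields the theorem.

\begin{proof}[of Theorem~\ref{thm:main}(iii)]
Apply Proposition~\ref{prop:union} with $\ell>3/\eps$ and a large $K_0$. Let $\Lambda$ be the ground set of the groups, and let $q<1$ be the power of two with $LK/k\le q<2LK/k$.

We use a random subset of $\Lambda$ that contains each element with probability $q$, pairwise independently. A sample space of polynomial size suffices: embed $\Lambda$ in the smallest field of characteristic two with at least $\max\{|\Lambda|,1/q\}$ elements, and take the preimage of a fixed $q$-fraction of the field under a random affine map. By the second moment inequality, the subset misses $y$ given elements with probability at most $1/(1+qy)$. A \emph{test} is an $\ell$-tuple of sample points. It \emph{hits} a set if one of its $\ell$ subsets meets that set. Let $Q$ be the number of tests.

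Create $Q$ positive elements for each group and $k$ negative elements for each test. Create also $Q$ common negative elements, and $Q$ positive elements that lie in no set. Each sign occurs $(k+1)Q$ times. Each set of each group gives one member of $\mathcal S$. It consists of the positive elements of the group, the negative elements of the tests that hit the set, and the common elements.

Suppose that $G$ has no $h$-clique, and consider a subfamily that uses exactly $s\ge1$ groups. It covers $sQ$ positive elements. The underlying sets contain at least $s/L$ elements of $\Lambda$, so the fraction of tests that hit their union is at least
\[
1-(1+Ks/k)^{-\ell}\ \ge\ \frac sk\bigl(1-K^{-\ell}\bigr)\ \ge\ \frac{s-1}k .
\]
The first inequality holds because the left side is concave in $s\in[0,k]$. So at least $(s-1)Q+Q$ negative elements are covered, and the gain is not positive.

If $G$ has an $h$-clique, then at most an $\ell qL$-fraction of the tests hit the union in (a). These $k$ sets have gain $\Gamma\ge(k-1-2\ell L^2K)Q$. In the instance given by Lemma~\ref{lem:transfer}, the lead divided by $n$ is at least
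\[
\frac{\Gamma-1}{|U|+7}\ \ge\ \frac{k-2-2\ell L^2K}{2k+9}\ =\ \frac12-O(k^{-1+3/\ell})\ \ge\ \frac12-k^{-1+\eps}.
\]
A polynomial-time distinguisher would thus place \textsc{Clique} in $\FPT$.
\qed\end{proof}

The rest of this section proves Proposition~\ref{prop:union}. We encode a clique by polynomials, and the ground set consists of local views of this encoding, each with logarithmically many bits. If many sets have a small union, then they share views heavily. We use closed walks among the shared views to find many pairwise consistent views, and these reveal a clique.

\myparagraph{Parameters.}
Assume $h\ge2$, and put $\eta=\binom h2$, $t=2\ell$, $w=2\ell^2$, and $M=2w-1$. For an integer $a$, put
\[
D=a^2,\qquad \mu=D^{M-1},\qquad d=D^{M+1},\qquad R=2D^{M-2}.
\]
Choose the least $a$ with $a\ge\max\{2\eta,a_0\}$ and $a^\mu\ge|V(G)|$, where $a_0\ge K_0$ is a large constant. Either $a=\max\{2\eta,a_0\}$, or minimality gives $a^\mu\le|V(G)|^{4^M}$. So it suffices to achieve running time $a^{O(\mu)}$. After adding isolated vertices, we may assume $V(G)=[a]^\mu$.

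Let $K$ be a prime between $D^{16\ell M}$ and $2D^{16\ell M}$. The elements of $J=[t]\times\mathbb Z_K$ are called \emph{colors}. Let $\F$ be a prime field with
\[
2(|J|^MMD)^2<|\F|\le4(|J|^MMD)^2 .
\]
Note that $|\F|=a^{O(1)}$. A polynomial over $\F$ is \emph{low} if it has degree less than $D$ in each variable.

\begin{myclaim}\label{cl:generic}
In time $a^{O(\mu)}$ one can find distinct $\alpha_j\in\F$, $j\in J$, with the following property. For any $R$ tuples $(j_1,\dots,j_{M-2})$ whose $R(M-2)$ colors are all distinct, no nonzero low polynomial in $M-2$ variables vanishes at all $R$ points $(\alpha_{j_1},\dots,\alpha_{j_{M-2}})$.
\end{myclaim}
\begin{proof}
Let the $\alpha_j$ be the values of a random univariate polynomial of degree less than $MR$ at $|J|$ distinct points. They are uniform and $MR$-wise independent. There are $|\F|^{R/2}$ low polynomials and at most $|J|^{MR}$ choices of tuples. By the Schwartz--Zippel lemma, the property fails with probability at most
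\[
|\F|^{R/2}\,|J|^{MR}\,(MD/|\F|)^R<1/2 .
\]
Two of the $\alpha_j$ coincide with probability at most $|J|^2/|\F|<1/2$. Trying and checking all choices takes time $|\F|^{O(R)}\le a^{O(\mu)}$.
\qed\end{proof}

\myparagraph{Encoding a clique.}
For a low polynomial $P$ in $M$ variables, write
\[
P[T]=\bigl(P(T,c)\bigr)_{c\in[D]^{M-1}}\qquad\text{and}\qquad P\langle T\rangle=P\bigl(T,T^D,\dots,T^{D^{M-1}}\bigr).
\]
By interpolation, $P[T]$ can be any curve in $\F^\mu$ of degree less than $D$. By writing exponents in base $D$, we see that $P\langle T\rangle$ can be any polynomial of degree less than $D^M$.

List the two-element subsets of $[h]$ as $\{i_1(\tau),i_2(\tau)\}$ for $\tau\in[\eta]$. Let $\mathcal F$ be the linear space of all tuples $f=(f_1,\dots,f_5)$ of low polynomials in $M$ variables such that, for $\nu,\nu'\in\{1,2\}$ and $\tau,\tau'\in[\eta]$,
\begin{equation}\label{eq:lin}
f_\nu(\tau,\cdot)=f_{\nu'}(\tau',\cdot)\quad\text{whenever}\quad i_\nu(\tau)=i_{\nu'}(\tau').
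\end{equation}
Let $Y(T)=\prod_{\tau\in[\eta]}(T-\tau)$ and $Z(T)=\prod_{c\in[a]}(T-c)$; we apply $Z$ to vectors coordinatewise. Let $\Phi$ be the polynomial in $2\mu$ variables, of degree less than $a$ in each, that is $0$ on the adjacent pairs in $[a]^\mu\times[a]^\mu$ and $1$ on the other pairs. We say that $f$ \emph{passes at} $\alpha\in\F$ if
\begin{equation}\label{eq:pass}
\begin{gathered}
Z(f_1[\alpha])=Y(\alpha)f_3[\alpha],\qquad Z(f_2[\alpha])=Y(\alpha)f_4[\alpha],\\
\Phi(f_1[\alpha],f_2[\alpha])=Y(\alpha)f_5\langle\alpha\rangle .
\end{gathered}
\end{equation}
This depends only on the restriction of $f$ to the hyperplane $z_1=\alpha$.

\begin{myclaim}\label{cl:encode}
If $G$ has an $h$-clique, then some $f\in\mathcal F$ passes everywhere. If some $f\in\mathcal F$ passes at $d$ distinct points, then $G$ has an $h$-clique.
\end{myclaim}
\begin{proof}
Let $u_1,\dots,u_h$ form a clique. For $\nu=1,2$, choose $f_\nu$ so that $f_\nu[T]$ has degree less than $\eta$ and $f_\nu[\tau]=u_{i_\nu(\tau)}$ for all $\tau\in[\eta]$. Condition~\eqref{eq:lin} holds because $f_\nu[\tau]$ determines $f_\nu(\tau,\cdot)$. As polynomials in $\alpha$, the left sides in~\eqref{eq:pass} vanish on $[\eta]$, so they are divisible by $Y$. The first two have degree less than $a\eta\le D$, and the third has degree less than $2\mu a\eta\le D^M$. Hence suitable $f_3,f_4,f_5$ exist.

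For an arbitrary $f\in\mathcal F$, all sides in~\eqref{eq:pass} have degree less than $2\mu aD\le d$. If $f$ passes at $d$ points, then it passes everywhere, and in particular at each $\tau\in[\eta]$. So $f_1[\tau]$ and $f_2[\tau]$ lie in $[a]^\mu$ and are adjacent. By~\eqref{eq:lin}, these edges form an $h$-clique.
\qed\end{proof}

\myparagraph{The groups.}
For a color $j$, let $H_j$ be the set of points of $\F^M$ that have some coordinate equal to $\alpha_j$. A \emph{view} of color $j$ is the restriction to $H_j$ of some $f\in\mathcal F$ that passes at $\alpha_j$. Two views are \emph{compatible} if they agree wherever both are defined.

There is one group for each of the $K^\ell$ polynomials $\varphi$ of degree less than $\ell$ over $\mathbb Z_K$. It consists of all sets $\{\sigma_1,\dots,\sigma_t\}$ of pairwise compatible views in which $\sigma_i$ has color $(i,\varphi(i))$.

Since $H_j$ is a union of $M$ axis-parallel hyperplanes, the restrictions of $\mathcal F$ to $H_j$ form a space of dimension at most $5M\mu$. We compute a basis by linear algebra, enumerate the space, and check~\eqref{eq:pass}. As $t$ is constant, all groups can be listed in time $a^{O(\mu)}$.

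If $G$ has an $h$-clique, then the $tK\le L$ views of a single $f$ that passes everywhere provide a set in every group. This proves~(a). For~(b), we need two facts about views.

\begin{myclaim}\label{cl:glue}
If there are $d$ pairwise compatible views with distinct colors, then $G$ has an $h$-clique.
\end{myclaim}
\begin{proof}
Let $\sigma_1,\dots,\sigma_d$ be the views, and let $\beta_1,\dots,\beta_d$ be the field elements of their colors. Interpolation in $z_1$ gives a tuple $f$ of low polynomials that agrees with $\sigma_r$ on the hyperplane $z_1=\beta_r$ for all $r\le D$.

Fix $s\le d$ and $i\ne1$. On the hyperplane $z_i=\beta_s$, compatibility gives $f=\sigma_s$ whenever $z_1\in\{\beta_1,\dots,\beta_D\}$. Both have degree less than $D$ in $z_1$, so they agree on the whole hyperplane. In particular, $f=\sigma_r$ on $z_2=\beta_r$ for all $r\le D$. The same argument with $z_2$ in place of $z_1$ now gives $f=\sigma_s$ on $z_1=\beta_s$.

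Thus $f$ extends all $d$ views. It satisfies~\eqref{eq:lin} for $d\ge D$ values of $z_2$, and hence identically. So $f\in\mathcal F$, and Claim~\ref{cl:encode} applies.
\qed\end{proof}

\begin{myclaim}\label{cl:block}
For any two incompatible views $\sigma,\sigma'$ there is a set $B(\sigma,\sigma')$ of at most $MR$ colors with the following property. If consecutive views in a sequence $\sigma,\rho_1,\dots,\rho_{M-2},\sigma'$ are compatible and the $\rho_i$ have distinct colors, then some $\rho_i$ has its color in $B(\sigma,\sigma')$.
\end{myclaim}
\begin{proof}
Take a point at which $\sigma$ and $\sigma'$ differ. Fix two of its coordinates that include the field elements of both colors, and let the other $M-2$ coordinates vary. Both views are defined on this affine subspace, and some component of $\sigma-\sigma'$ is a nonzero low polynomial $P$ on it.

Let $(j_1,\dots,j_{M-2})$ be the colors of the $\rho_i$ in a sequence as in the claim. The point of the subspace with free coordinates $(\alpha_{j_1},\dots,\alpha_{j_{M-2}})$ lies in the domain of every view of the sequence. So $P$ vanishes there. By Claim~\ref{cl:generic}, a maximal family of pairwise disjoint color tuples of this kind has fewer than $R$ members. Let $B(\sigma,\sigma')$ consist of their colors.
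\qed\end{proof}

\myparagraph{From a small union to a matrix.}
Suppose that we have chosen $s$ sets from distinct groups whose union has $N<s/L$ views. To prove (b), we must find an $h$-clique. For a view $v$ in the union, let $\deg v$ be the number of chosen sets containing $v$. Put $\theta=K^{-1/\ell}$.

A color $j$ is \emph{heavy} for $v$ if more than $\theta\deg v$ chosen sets contain both $v$ and a view of color $j$. For each $i\in[t]$, at most $1/\theta$ colors $(i,\cdot)$ are heavy for $v$. Any $\ell$ colors of a chosen set determine its polynomial $\varphi$, and hence the set. So at most $2^t\theta^{-\ell}=L/2$ chosen sets have $\ell$ or more colors that are heavy for $v$.

Discard these sets, for every $v$, leaving the values $\deg v$ unchanged. More than $s/2$ sets remain. A remaining set has at most $t(\ell-1)<\binom t2$ ordered pairs $(v,x)$ of views in which the color of $x$ is heavy for $v$. So it contains two distinct views, neither of whose colors is heavy for the other view. Select one such pair in each remaining set, and let $e(v,x)$ be the number of times $\{v,x\}$ is selected. For every view $v$ and every color $j$,
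\begin{equation}\label{eq:light}
\sum_x e(v,x)\le\deg v\qquad\text{and}\qquad\sum_{x\text{ of color }j}e(v,x)\le\theta\deg v .
\end{equation}

Define the symmetric $N\times N$ matrix $A$ by $A_{vx}=e(v,x)/\sqrt{\deg v\deg x}$. Let $\Pi_j$ be the diagonal projection onto the views of color $j$. For a real vector $y$, the Cauchy--Schwarz inequality and~\eqref{eq:light} give
\[
(A\Pi_jy)_v^2\le\theta\sum_{x\text{ of color }j}\frac{e(v,x)\,y_x^2}{\deg x}.
\]
Summing over $v$ and $j$, we obtain
\begin{equation}\label{eq:spread}
\sum_j\|A\Pi_jy\|^2\le\theta\|y\|^2 .
\end{equation}

Let $c_i=\operatorname{tr}A^{2i}$, which is also the sum of the squared entries of $A^i$. The vector with $y_v=\sqrt{\deg v}$ has $y^{\top}Ay\ge s$ and $\|y\|^2=ts$. So $A$ has an eigenvalue of at least $1/t$, and $c_w\ge t^{-2w}$. H\"older's inequality for the eigenvalues, together with $N\le K^\ell$ and $w=2\ell^2$, yields
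\begin{equation}\label{eq:holder}
c_{w-1}\le N^{1/w}c_w^{1-1/w}\le t^2K^{1/(2\ell)}c_w .
\end{equation}

\myparagraph{Closed walks.}
Choose a cyclic sequence $(v_i)_{i\in\mathbb Z_{2w}}$ of views with probability $\prod_iA_{v_iv_{i+1}}/c_w$. Consecutive views lie in a common chosen set, so they are compatible. The distribution is invariant under rotation and reflection. Put $\gamma=tK^{-1/(4\ell)}\le tD^{-4M}$.

\begin{myclaim}\label{cl:walk}
Let $B$ be a set of at most $r$ colors that is determined by the $w+1$ views preceding $v_i$, or by the $w+1$ views following $v_i$. Then the color of $v_i$ lies in $B$ with probability at most $r\gamma$.
\end{myclaim}
\begin{proof}
By symmetry, let $i=w+1$ and let $B$ be determined by $v_0,\dots,v_w$. Fix these views, with $v_0=u$ and $v_w=v$. The ways to complete the cycle with $v_{w+1}$ of color $j$ have total weight $(A\Pi_jA^{w-1})_{vu}$. So the probability is at most
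\[
\frac r{c_w}\sum_{u,v}(A^w)_{uv}\Bigl(\sum_j(A\Pi_jA^{w-1})_{vu}^2\Bigr)^{1/2}
\le\frac r{c_w}\sqrt{c_w}\sqrt{\theta c_{w-1}}\le r\gamma .
\]
The first inequality uses Cauchy--Schwarz and~\eqref{eq:spread} for each column of $A^{w-1}$. The second uses~\eqref{eq:holder}.
\qed\end{proof}

We apply Claim~\ref{cl:walk} twice. First, for each $i$, let $B$ consist of the colors of the $w$ views preceding $v_i$. Any two positions have cyclic distance at most $w$. So all $2w$ colors are distinct, except with probability at most $2w^2\gamma$.

Second, let $B=B(v_2,v_0)$ if $v_2$ and $v_0$ are incompatible, and $B=\emptyset$ otherwise. For $3\le i\le w+1$, both $v_0$ and $v_2$ are among the $w+1$ views preceding $v_i$. For $w+1<i\le2w-1$, both are among the $w+1$ views following $v_i$. So none of $v_3,\dots,v_{2w-1}$ has its color in $B$, except with probability at most $2wMR\gamma$.

The sequence $v_2,v_3,\dots,v_{2w-1},v_0$ has $2w-3=M-2$ inner views. By Claim~\ref{cl:block}, the views $v_0$ and $v_2$ are therefore compatible and have distinct colors, except with probability at most
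\[
(2w^2+2wMR)\gamma=O(D^{-3M-2})<d^{-2},
\]
where the last step holds because $a_0$ is large.

Fix values of $v_1$ and $v_{w+1}$ for which the conditional failure probability is also less than $d^{-2}$. Given these values, the two halves of the cycle from $v_1$ to $v_{w+1}$ are independent and identically distributed. Hence so are $v_0$ and $v_2$. Draw $d$ independent samples from their common distribution. By the union bound, with positive probability the samples are pairwise compatible and have distinct colors. By Claim~\ref{cl:glue}, $G$ has an $h$-clique. This completes the proof of Proposition~\ref{prop:union}.\qed

\section{Controlling Voters with Extreme Margins or Small Bundles}\label{sec:easy}

If the promised lead is within $O(n/k)$ of $n/2$, then a constant number of bundles already suffices.

\begin{proof}[of Theorem~\ref{thm:easy}(i)]
We may assume $k\le n$, since lowering $k$ to $n$ preserves the hypothesis. We try all sets of size at most $\min\{k,16c\}$. This succeeds if $k\le16c$ or if the initial lead is $1$, so assume that neither holds.

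Let $S$ yield the promised lead. Its gain is at least $(1/2-c/k)n\ge n/4$. There are at most $(n+1)/2$ helpful voters, so $\kappa(S)$ has at most $cn/k+1/2$ harmful voters. By averaging, at most $16c$ bundles of $S$ cover a $16c/k$-fraction of the helpful voters in $\kappa(S)$. These are at least $4cn/k\ge cn/k+3$ voters. So these bundles have gain at least $2$ and form a solution.
\qed\end{proof}

The other two parts of Theorem~\ref{thm:easy} are proved in the Appendix. For part~(ii), we show that a minimal set of opposing voters worth keeping can be reconstructed from any one of its members. For part~(iii), we split a solution into connected pieces and assemble them by color coding.

\section{Conclusion}\label{sec:concl}

Unless $\FPT=\Wone$, neither a large budget nor an almost perfect margin makes two-candidate combinatorial voter control polynomial-time solvable.

Several questions remain. First, Theorem~\ref{thm:main}(iii) excludes polynomial time but not fixed-parameter time, because $k$ in Proposition~\ref{prop:union} grows polylogarithmically with the size of $G$. Is the same distinction $\Wone$-hard with respect to $k$? Second, we do not know whether the factor $k^\eps$ can be replaced by every unbounded function of $k$. Finally, Kellerhals et al.\ suggested fixed-parameter tractability with respect to $k$, $b$, $m$, and the treewidth of the bundling graph. Theorem~\ref{thm:easy}(iii) needs only the first two parameters, but it covers only symmetric bundling functions.

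\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:easy}(ii)}

We try each rival $g\ne p$. For a set $T$ of $g$-voters, let $P(T)$ be the set of $p$-voters $x$ such that every bundle containing $x$ meets $T$. The map $P$ is monotone. Call $T$ \emph{good} if $|P(T)|<|T|$.

Candidate $g$ can be made to beat $p$ exactly if a good set exists. Indeed, if $T$ is good, then deleting all bundles disjoint from $T$ keeps $T$ and leaves only the $p$-voters in $P(T)$. Conversely, if $g$ beats $p$ after some deletion and $T$ is the set of remaining $g$-voters, then all of $P(T)$ remains, so $T$ is good.

The \emph{closure} of a $g$-voter $v$ is obtained from $T'=\{v\}$ by repeatedly adding all $g$-voters that lie in a common bundle with a voter of $P(T')$. We show that every inclusion-minimal good set $T$ is a closure. It then suffices to test all closures.

Let $x\in P(T)$. If a bundle containing $x$ met $T$ in only one voter $v$, then $x\notin P(T\setminus\{v\})$, and $T\setminus\{v\}$ would be good. As $b\le3$, every bundle containing $x$ therefore consists of $x$ and two voters of $T$. Hence the closure $T'$ of any $v\in T$ is contained in $T$.

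Bundles that contain a voter of $P(T')$ miss $T\setminus T'$. So $P(T')$ and $P(T\setminus T')$ are disjoint subsets of $P(T)$. If $T'\ne T$, then neither $T'$ nor $T\setminus T'$ is good, which gives $|P(T)|\ge|T|$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:easy}(iii)}

Call two voters \emph{close} if their bundles meet. By symmetry of $\kappa$, each voter is close to at most $b^2$ voters. A \emph{cluster} is a set of at most $k$ voters that is connected under closeness. Each cluster is traversed by a walk of length less than $2k$, so all clusters can be listed in time $b^{O(k)}n^{O(1)}$. Every set $S$ of size at most $k$ splits into clusters $A$ whose sets $\kappa(A)$ are pairwise disjoint.

Guess the number, at most $kb$, of $p$-voters in $\kappa(S)$. This fixes the final score of $p$. In the destructive variants, guess also the rival who beats $p$. The goal now amounts to bounds $r_c$ on the numbers $s_c(\kappa(S))$ for certain rivals $c$. These are all upper bounds for \CA and \DD, and all lower bounds for \CD and \DA. Drop upper bounds above $kb$ and lower bounds below $1$. Reject the guess if an upper bound is negative or if the lower bounds sum to more than $kb$.

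For each remaining bound, create $r_c$ \emph{tokens} of $c$. An \emph{item} is a cluster $A$ together with a set of tokens. For each bounded rival $c$, this set has exactly $s_c(\kappa(A))$ tokens of $c$ in the case of upper bounds, and at most that many in the case of lower bounds. Each cluster gives at most $2^{(kb)^2}$ items. The \emph{footprint} of an item consists of $\kappa(A)$ and its tokens.

A solution of size at most $k$ that matches the guess exists exactly if there are items with pairwise disjoint footprints such that
\begin{itemize}
\item their clusters have at most $k$ voters in total,
\item their footprints contain the guessed number of $p$-voters, and
\item in the case of lower bounds, they use all tokens.
\end{itemize}
Such footprints have at most $2kb$ elements in total. By color coding~\cite{AYZ}, we can compute in fixed-parameter time a family of colorings of the voters and tokens with $2kb$ colors, one of which is injective on these elements. For each coloring, keep only the items with injectively colored footprints. A dynamic program then adds items with disjoint color sets, one at a time. Its state records the colors used and the numbers of cluster voters, $p$-voters, and tokens. There are $2^{O(kb)}$ states, so the total time is fixed-parameter in $k+b$.\qed

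\end{document}
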